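# From Generalist to Specialist Representation: Shorter Proofs

Claude

*Autonomous unpublished manuscript*

## Abstract

Zheng et al. (2026a) showed that one conditional independence test decides whether two segments of a trajectory share a task, under only the Markov and Faithfulness conditions. Their proof of this main result classifies the d-connecting paths of the causal graph. We give a proof that uses neither paths nor d-separation. Independence follows from the two-sided Markov property of the state sequence, and dependence from two coins and their parity. The argument also shows that each segment can be tested on its own. We then reduce their second theorem, on identifying task-relevant latents under sparsity, to a dimension count. Both theorems keep their original hypotheses and conclusions.

## 1 Introduction

An agent that pursues several tasks needs to know when each task is active and which part of its latent state the task uses. Identifiability asks whether the distribution of the data determines the answers. For nonlinear latent variable models, this fails without further conditions (Hyvärinen & Pajunen, 1999).

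Two lines of work supply such conditions. One treats goals as common effects of actions and detects them by conditional independence tests (Qiu et al., 2024; Zheng et al., 2024). The other constrains the support of a Jacobian (Lachapelle et al., 2022; Lachapelle & Lacoste-Julien, 2022; Zheng et al., 2022; 2026b). Zheng et al. (2026a) bring the two together. Their main theorem identifies the task structure across time, and a second theorem identifies the task-relevant latents within a step. Cheng et al. (2026) carry the second result over to actions.

To our knowledge, the original proof of the main theorem is the only one so far. It invokes the d-separation criterion, shows that every open path visits exactly one task, and lists the possible shapes of such a path at both ends. Yet the statement concerns little more than a Markov chain with one extra variable attached. This suggests a question:

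<p align="center"><em>Can task structure be identified directly from the Markov property?</em></p>

**Contributions.** We prove the main theorem from the definitions and the elementary rules of conditional independence (*Section 3*). The proof examines one segment only, and it treats adjacent segments, disconnected boundaries and interleaved tasks in the same way. We also shorten the proof of the second theorem (*Section 4*). No lemma of the original paper is used. Complete proofs are in Appendix A, and Appendix B credits the ingredients and compares the arguments.

## 2 Preliminaries

We use the model of Zheng et al. (2026a). It has states $s_1,\dots,s_T$, actions $a_1,\dots,a_T$ and tasks $g_1,\dots,g_M$. The observation at step $t$ is $o_t=f_t(s_t)$, with $f_t$ a diffeomorphism from $\mathbb R^{d}$ onto its image.

Time is divided into $N$ segments $S_1,\dots,S_N$ of length $L\ge2$, so that $S_k$ ends at step $kL$. A task is relevant either to all steps of a segment or to none. The directed acyclic graph $G$ on the states, actions and tasks has the following edges:

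- $s_t\to a_t$, for every $t$;
- $s_t\to s_{t+1}$ and $a_t\to s_{t+1}$, if the boundary between $t$ and $t+1$ is connected;
- $a_t\to g_i$, if $g_i$ is relevant to step $t$.

Variables with an index beyond $T$ are omitted wherever they appear.

**Assumption 1 (Markov and Faithfulness; Spirtes et al., 2000).** The distribution is *Markov* for $G$: given its parents, each variable is independent of its non-descendants. It is also *faithful*: each of its conditional independences holds in every distribution that is Markov for $G$.

## 3 Temporal Task Structure

### 3.1 The Test for a Pair of Segments

**Definition 1 (Band conditioning set).** For $k<v$, let
$$Z_{\rm band}(k,v,i)=\{s_{kL-1},\,s_{kL+1},\,s_{vL-1},\,s_{vL+1},\,g_i\}.$$

**Theorem 1 (Zheng et al., 2026a).** *Let Assumption 1 hold, let $L\ge2$, and let $k<v$. The task $g_i$ is relevant to both $S_k$ and $S_v$ exactly when*
$$s_{kL}\not\perp s_{vL}\mid Z_{\rm band}(k,v,i).$$

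**Proof Sketch.** Fixing $s_{t-1}$ and $s_{t+1}$ makes $s_t$ independent of the trajectory outside them. If the segment ending at $t$ is irrelevant to $g_i$, then all parents of $g_i$ lie outside, so $g_i$ reveals nothing about $s_t$ either. If both segments are relevant, the graph allows $g_i$ to be the parity of two coins placed at $s_{kL}$ and $s_{vL}$, and Faithfulness gives dependence. The full proof is in Appendix A.2.

**Implication.** Independence is caused by one irrelevant segment and its two conditioned states. The second segment plays no role in that direction, which is why no joint analysis of the two ends is needed.

### 3.2 The Global Structure

The same proof lets us drop the second segment from the test.

**Corollary 1.** *Under Assumption 1 with $L\ge 2$, the task $g_i$ is relevant to $S_k$ exactly when*
$$s_{kL}\not\perp g_i\mid s_{kL-1},\,s_{kL+1}.$$

**Complexity.** Corollary 1 recovers the whole structure with $MN$ tests, where the pairwise algorithm of Zheng et al. (2026a) runs $M\binom N2$. It also covers tasks that occur in only one segment. As in their work, the tests can be run on the observations, since $o_t$ and $s_t$ determine each other.

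## 4 Task-Relevant Representation

Fix a step and drop its index. Let $o=f(s)=\hat f(\hat s)$ be two observationally equivalent models, so that $\hat s=\phi(s)$ for the diffeomorphism $\phi=\hat f^{-1}\circ f$ of $\mathbb R^d$. Their task maps $u$ and $\hat u$ have Jacobians related by
$$J_{\hat u}=J_uA,\qquad A(\hat s)=J_{\phi^{-1}}(\hat s).$$

### 4.1 The Generalist Model

**Additional Notation.** The support $\mathcal I(\cdot)$ of a vector, matrix or matrix-valued function is the set of entries that are not identically zero. Let $I_k$ and $\hat I_k$ be the supports of row $k$ of $J_u$ and $J_{\hat u}$. These index the true and estimated latents of task $k$. Write $E(I)$ for the space of row vectors that vanish outside $I$.

**Assumption 2.** There is a constant matrix $B$ with $\mathcal I(B)=\mathcal I(A)$ such that, for each $k$, there are $|I_k|$ points $s^{(l)}$ at which the rows $w_l=J_u(s^{(l)})_{k,\cdot}$ are linearly independent and satisfy
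$$\mathcal I(w_lB)\subseteq\mathcal I\big(J_{\hat u}(\phi(s^{(l)}))_{k,\cdot}\big).$$

This is the hypothesis of Zheng et al. (2026a, Section 4.1). They write $M$ for $B$ and $M'$ for $A$, and their proofs take $M'$ to be $J_{\phi^{-1}}$, as we do.

**Proposition 1.** *Under Assumption 2, $E(I_k)A(\hat s)\subseteq E(\hat I_k)$ for all $k$ and $\hat s$. In particular, $|I_k|\le|\hat I_k|$.*

### 4.2 The Specialist Model

**Theorem 2 (Zheng et al., 2026a).** *Let Assumption 2 hold and suppose $|\mathcal I(J_{\hat u})|\le|\mathcal I(J_u)|$. Then there is a permutation $\pi$ of $\{1,\dots,d\}$ such that, for every task $k$,*
$$\hat s_{\pi(I_k)}=h_k(s_{I_k})$$
*for an invertible function $h_k$.*

**Proof Sketch.** Sparsity forces $E(I_k)$ and $E(\hat I_k)$ to have the same dimension. Hence $A$ maps the first onto the second, and $A^{-1}$ maps it back. These two facts say that each block of latents is a function of the other. The full proof is in Appendix A.5.

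**Implication.** The conclusion is purely functional. It holds however the relevant and irrelevant latents depend on each other statistically.

## 5 Conclusion and Discussion

The temporal theorem follows from the two-sided Markov property and a parity example, and the representation theorem follows from comparing dimensions. Both remain statements about exact distributions. Corollary 1 uses fewer tests with smaller conditioning sets, but we have not studied its power on finite samples.

# Appendices

## A Proofs

### A.1 Notation and Rules

Conditional independence is symmetric and survives dropping variables from either side. It also obeys two rules that need no density or positivity assumption (Dawid, 1979):

- *Weak union:* $X\perp(U,Y)\mid C$ implies $X\perp Y\mid U,C$.
- *Contraction:* $X\perp U\mid C$ and $X\perp Y\mid U,C$ together imply $X\perp(U,Y)\mid C$.

**Appending a variable.** Suppose $X\perp U\mid C$ for disjoint sets of nodes. Let $y$ be a further node with all its parents in $U\cup C$ and no descendant in $X\cup U\cup C$. The Markov property and weak union give $y\perp X\mid U,C$. Contraction then gives $X\perp(U,y)\mid C$. We call this *appending* $y$.

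We always append in the order $s_1,a_1,\dots,s_T,a_T,g_i$. Descendants come later in this order, so only the parents need checking.

### A.2 Proof of Theorem 1

*Suppose $g_i$ is relevant to both segments.* Take independent fair bits $\alpha,\beta$, set
$$s_{kL}=a_{kL}=\alpha,\qquad s_{vL}=a_{vL}=\beta,\qquad g_i=\alpha\oplus\beta,$$
and make all other variables constant. (Any two values of a variable can stand for $0$ and $1$.) This distribution is Markov for $G$: each coin affects only its own descendants, and every other variable is a function of its parents. Since $L\ge2$, the states in $Z_{\rm band}$ are constant, while $\alpha$ and $\beta$ determine each other given $g_i$. So the Markov property does not imply $s_{kL}\perp s_{vL}\mid Z_{\rm band}$, and Faithfulness gives dependence.

*Suppose $g_i$ is irrelevant to one of the segments.* Let $t$ be the last step of that segment and $t'$ the last step of the other. Since $L\ge2$, neither $a_{t-1}$ nor $a_t$ is a parent of $g_i$. Let $P=(s_r,a_r)_{r\le t-2}$.

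Start from the trivial statement $P\perp\emptyset\mid s_{t-1}$ and append $a_{t-1},s_t,a_t,s_{t+1}$. Weak union then yields
$$s_t\perp P\mid s_{t-1},s_{t+1}.$$
To this, append $a_{t+1},s_{t+2},\dots,a_T$ and finally $g_i$. This is allowed because none of them has a parent among $a_{t-1},s_t,a_t$. Dropping the actions leaves
$$s_t\perp\big(g_i,\ (s_r)_{|r-t|\ge2}\big)\ \big|\ s_{t-1},s_{t+1}.\tag{1}$$
Since $|t-t'|\ge2$, the list in parentheses contains $s_{t'}$ and every member of $Z_{\rm band}$ other than $s_{t\pm1}$. Weak union gives $s_t\perp s_{t'}\mid Z_{\rm band}$. ∎

### A.3 Proof of Corollary 1

Let $t=kL$. If $g_i$ is irrelevant to $S_k$, the independence is part of (1), whose derivation did not involve a second segment. If $g_i$ is relevant, let $s_t=a_t=g_i$ be one fair bit and make everything else constant. This distribution is Markov for $G$ and violates the independence, so Faithfulness gives dependence. ∎

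### A.4 Proof of Proposition 1

The rows $w_l$ form a basis of $E(I_k)$, and each $w_lB$ lies in $E(\hat I_k)$. Hence $E(I_k)B\subseteq E(\hat I_k)$. This inclusion says exactly that $B_{jr}=0$ for $j\in I_k$ and $r\notin\hat I_k$. The matrix $A(\hat s)$ has those zeros too, so it satisfies the same inclusion. As $A(\hat s)$ is invertible, $|I_k|\le|\hat I_k|$. ∎

### A.5 Proof of Theorem 2

Sparsity says $\sum_k|\hat I_k|\le\sum_k|I_k|$, so Proposition 1 forces $|\hat I_k|=|I_k|$ for every $k$. Its inclusion is therefore an equality. Since $J_\phi(s)=A(\phi(s))^{-1}$, at every point we have
$$E(I_k)\,J_{\phi^{-1}}=E(\hat I_k),\qquad E(\hat I_k)\,J_\phi=E(I_k).$$

The first identity says that $s_{I_k}$ has zero derivative in each coordinate of $\hat s$ outside $\hat I_k$. The second says that $\hat s_{\hat I_k}$ has zero derivative in each coordinate of $s$ outside $I_k$. Both domains are $\mathbb R^d$, so there are functions $q_k,h_k$ with
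$$s_{I_k}=q_k(\hat s_{\hat I_k}),\qquad \hat s_{\hat I_k}=h_k(s_{I_k}).$$
Substituting each equation into the other shows that $h_k$ and $q_k$ are mutually inverse.

For a single task, any permutation carrying $I_k$ to $\hat I_k$ now works. To get one for all tasks, pick a nonzero term $\prod_jA_{j,\pi(j)}$ in the expansion of $\det A$ at one point. The zeros of $A$ force $\pi(I_k)\subseteq\hat I_k$, and the two sets have the same size. ∎

## B Supplementary Discussions

### B.1 Comparison with Earlier Proofs

**Temporal Task Structure.** The ingredients of Appendix A.2 are classical.

- Markov processes are known to have the two-sided Markov property; see Léonard et al. (2014).
- Adding variables in topological order is the induction behind the soundness of d-separation (Verma & Pearl, 1990; Lauritzen et al., 1990).
- Witnessing a dependence with an explicit distribution is the idea behind its completeness (Geiger & Pearl, 1990). Parity at a collider is the textbook example.

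We use these ideas without invoking either general theorem. Our contribution is the reduction of Theorem 1 to the one-segment statement (1), which replaces both path lemmas of the original proof.

**Task-Relevant Representation.** The gain here is smaller. The basis step in Appendix A.4 and the determinant step in Appendix A.5 appear in Zheng et al. (2026a) and go back to Lachapelle et al. (2022) and Zheng et al. (2022). Lachapelle & Lacoste-Julien (2022) use the fact that inversion preserves such zero patterns.

The closest argument is that of Cheng et al. (2026). As outlined in their main text, they first match the two supports through a permutation. They then invert a block-triangular Jacobian to identify the union of the relevant latents. Counting dimensions first makes the matching stage unnecessary, and the permutation is needed only to label the blocks at the end.

### B.2 Remarks on the Original Arguments

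Three auxiliary claims of Zheng et al. (2026a) need adjustment. None affects the truth of the two theorems.

- **The list of paths.** Their Lemma 2 allows four forms of open path. It omits paths beginning $s_{kL}\to s_{kL+1}\leftarrow a_{kL}\to g_i$, on which $s_{kL+1}$ is a conditioned collider and does not block. A complete list has up to nine forms. Our proof needs no list.

- **Other representative states.** Their corollary to Theorem 1 allows any state of each segment to be tested. Appendix A.2 proves this, unchanged, for states that are not first in their segments. For first states it can fail. Take $L=N=3$, all boundaries connected, and $g_i$ relevant to $S_1$ and $S_3$ only. The assignment $a_3=s_4=\alpha$, $s_8=a_8=\beta$, $g_i=\alpha\oplus\beta$, with all else constant, is Markov for $G$. Faithfulness then gives $s_4\not\perp s_8\mid s_3,s_5,s_7,s_9,g_i$, although $s_4$ lies in the irrelevant segment $S_2$.

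- **A second zero block.** Their proof of Theorem 2 appeals to independence of the latents, which is not among the hypotheses. It concludes that the irrelevant true latents do not vary with the relevant estimated ones. This can fail: in two dimensions, take $u(s)=s_1$, $\hat s=(s_1,s_1+s_2)$ and $\hat u(\hat s)=\hat s_1$. All hypotheses hold with $B=A$, yet $\partial s_2/\partial\hat s_1=-1$. Appendix A.5 does not use this step.
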